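# A SHORT PROOF OF THE SELF-LIMITING BALANCE IN CLIPPED ZEROTH-ORDER DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Past its mean-square stability threshold, zeroth-order (ZO) gradient descent on a quadratic has exponentially growing second moments. Anonymous (2026) showed that, under a self-averaging closure, batch clipping produces a unique nonzero stationary covariance in this regime. We give a shorter proof of that theorem at full strength. The clip coefficients are expressed through two integrals with monotone integrands, so the properties that the theorem needs can be read off directly. Instability of the origin then follows by applying the update to the stationary covariance itself. The same calculation strengthens the companion attraction theorem: its elasticity hypothesis is redundant, and every nonzero initial covariance converges to the balance.

## 1 INTRODUCTION

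ZO gradient descent moves along a random direction, scaled by the derivative of the loss in that direction. On a quadratic, its second moments stay bounded up to a critical step size $\eta_0^\star$ determined by the whole Hessian spectrum (Song et al., 2026). Clipping the directional derivative leaves this threshold at the minimizer unchanged, but it alters the dynamics at finite amplitude.

Anonymous (2026) describe this effect through a closed covariance recursion. Their main result on it, Theorem 4.3, says that a nonzero stationary covariance exists exactly when $\eta>\eta_0^\star$. In that case the stationary covariance is unique, the origin is unstable, and the balance is approximated by a trace condition. Their Theorem 4.4 adds local attraction under a step-size condition and an elasticity condition.

Solving the stationary equation is the easy part of their proof. The work lies in showing that the clip coefficients are monotone and that the origin is unstable. We shorten both steps, using only Gaussian integration by parts and elementary matrix inequalities.

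**Contributions.**

- **One formula controls the clip coefficients.** The original proof uses the monotone form of l'Hôpital's rule twice, a Mills-ratio inequality, a Taylor expansion, and a separate fourth-moment computation. Lemma 3.1 replaces all of these with two changes of variable.
- **The balance certifies instability.** The original proof uses a Sherman–Morrison inversion, a resolvent criterion for nonnegative matrices, and a separate large-step case. We replace them with one subtraction, Eq. (8).
- **Attraction is global and needs no elasticity hypothesis.** Under the original step-size condition alone, the diagonal of the covariance evolves by an order-preserving map. Eq. (8) then gives local exponential attraction and global convergence.

**Related work.** The closest work is Anonymous (2026), whose proof is the only earlier one we know. We keep their model, their entrywise solution of the stationary equation, and their sandwich bound for the trace. Testing a positive operator on a positive vector is the classical Collatz–Wielandt idea (Horn & Johnson, 2013). Trapping an orbit between a subsolution and a supersolution is also classical (Krasnosel'skii, 1964). Anonymous (2026) use versions of both devices for per-sample clipping.

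The moments $p$ and $\mu_2$ below are the reduction factors of Marshall et al. (2024), who relate their ratio to the stability of clipped SGD. The weight $p$ also appears in the clipped ZO drift of Gollapudi et al. (2026). In the variable $H^{1/2}\delta$, our recursion is a noiseless least-mean-squares filter with a saturated error. The unclipped threshold is classical in that setting (Feuer & Weinstein, 1985), and error saturation was studied by Bershad (1988). Our proofs use no theorem from these works.

## 2 PRELIMINARIES

Fix a step size $\eta>0$, a clipping threshold $C>0$, and a Hessian $H\succ0$. We work in a basis where $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Under batch-clipped ZO descent, the displacement from the minimizer follows

$$\delta_{t+1}=\delta_t-\eta\,\mathrm{clip}_C(u_t^\top H\delta_t)\,u_t, \tag{1}$$

where the $u_t\sim\mathcal N(0,I)$ are independent and $\mathrm{clip}_C(z)=\operatorname{sign}(z)\min\{|z|,C\}$.

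### 2.1 The closed covariance dynamics

Let $\zeta$ be standard normal with density $\phi$. For $\kappa\in(0,\infty]$, put $c=\mathrm{clip}_\kappa(\zeta)$ and

$$p=\Pr(|\zeta|<\kappa),\qquad \mu_2=\mathbb E[c^2],\qquad \mu_4=\mathbb E[c^2\zeta^2].$$

Gaussian integration by parts, $\mathbb E[\zeta g(\zeta)]=\mathbb E[g'(\zeta)]$, gives $\mathbb E[c\zeta]=p$. With the amplitude $T(W)=\operatorname{Tr}(H^2W)$, define the linear map

$$\mathcal L_\kappa(W)=W-\eta p\,(HW+WH)+\eta^2\big[\mu_2T(W)I+(\mu_4-\mu_2)HWH\big]. \tag{2}$$

The *closed dynamics* are $W_{t+1}=\mathcal F(W_t)$, where $\mathcal F(0)=0$ and, for nonzero $W\succeq0$,

$$\mathcal F(W)=\mathcal L_{\kappa(W)}(W),\qquad \kappa(W)=C/\sqrt{T(W)}.$$

Splitting $u_t$ into its components along and orthogonal to $H\delta_t$ shows that one step of (1) from a fixed $\delta$ has second moment $\mathcal F(\delta\delta^\top)$. The self-averaging closure (Anonymous, 2026, Assumption 4.2) applies this same map to every covariance. A *stationary covariance* is a matrix $W\succeq0$ with $\mathcal F(W)=W$.

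The balance is expressed through

$$\gamma=\frac{\mu_2}{p},\qquad \theta=\frac{\mu_4-\mu_2}{2p},\qquad \tau(\kappa)=\gamma\sum_j\frac{\lambda_j}{(1-\eta\theta\lambda_j)_+}, \tag{3}$$

where $z_+=\max\{z,0\}$ and division by zero gives $+\infty$. The coefficient called $\beta$ by Anonymous (2026) is $\eta\theta$. Thus $\tau$ is finite exactly on their admissible range $\beta\lambda_1<1$.

### 2.2 Mean-square stability at the origin

The linearization of (1) at the origin is the unclipped recursion, whose second moments obey $W_{t+1}=\mathcal L_\infty(W_t)$ exactly. The origin is *mean-square unstable* if these moments are unbounded for some $\delta_0$. We define $\eta_0^\star$ as the unique solution of $S(\eta)=2$, where

$$S(\eta)=\sum_j\frac{\eta\lambda_j}{(1-\eta\lambda_j)_+}. \tag{4}$$

Since $S$ is strictly increasing where finite, $\eta>\eta_0^\star$ if and only if $S(\eta)>2$.

## 3 BATCH CLIPPING: FROM TWO INTEGRALS TO THE BALANCE

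We first state the formula for the clip coefficients, then the balance theorem, and finally the attraction theorem. Complete proofs are in Appendix A.

### 3.1 The clip coefficients are monotone

**Lemma 3.1 (Two-integral formula).** *For $0<\kappa<\infty$, let*

$$A(\kappa)=\int_0^\infty s\,e^{-\kappa s-s^2/2}\,ds,\qquad B(\kappa)=\int_0^1e^{\kappa^2(1-s^2)/2}\,ds .$$

*Then*

$$\theta=1-\frac1B,\qquad \gamma=1-\frac AB. \tag{5}$$

*Consequently $0<\theta<\gamma<1$, and both $\theta$ and $\gamma$ increase from $0$ to $1$ with positive derivative.*

The last sentence is visible from the integrands: $A$ falls from $1$ to $0$, while $B$ rises from $1$ to $\infty$.

### 3.2 A unique balance appears past the threshold

**Theorem 3.2 (Self-limiting balance; Anonymous, 2026, Theorem 4.3).** *For $\eta\le\eta_0^\star$, zero is the only stationary covariance. For $\eta>\eta_0^\star$, the following hold.*

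*(i) The equation $\eta\tau(\kappa)=2$ has exactly one root $\kappa^\star\in(0,\infty)$, and there is exactly one nonzero stationary covariance. It has amplitude $T^\star=(C/\kappa^\star)^2$ and equals*

$$W^\star=\frac{\eta\gamma C^2}{2\kappa^2}\,H^{-1}(I-\eta\theta H)^{-1}\quad\text{at }\kappa=\kappa^\star. \tag{6}$$

*(ii) At $\kappa^\star$,*

$$0\le\frac{\tau-\gamma\operatorname{Tr}(H)}{\tau}\le\frac{2\lambda_1}{\operatorname{Tr}(H)}. \tag{7}$$

*(iii) The origin is mean-square unstable. Moreover, no nonzero orbit of $\mathcal F$ stays in $\{W\succeq0:T(W)\le T^\star/4\}$.*

Part (iii) comes from applying the update at an arbitrary clip level $\kappa$ to $W^\star$:

$$\mathcal L_\kappa(W^\star)-W^\star=\eta^2p(\kappa)\Big[\big(\gamma(\kappa)-\gamma(\kappa^\star)\big)T^\star I+2\big(\theta(\kappa)-\theta(\kappa^\star)\big)HW^\star H\Big]. \tag{8}$$

By Lemma 3.1, this matrix is positive definite for $\kappa>\kappa^\star$ and negative definite for $\kappa<\kappa^\star$. In particular, the unclipped update expands $W^\star$.

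### 3.3 Attraction needs no elasticity condition

**Theorem 3.3 (Global attraction of the balance).** *Suppose $\eta>\eta_0^\star$ and $\eta\lambda_1\le1/2$. Then $D\mathcal F(W^\star)$ has spectral radius less than one, and there are $K<\infty$ and $q<1$ such that*

$$\|W_t-W^\star\|\le Kq^t\|W_0-W^\star\| \tag{9}$$

*for all $W_0$ near $W^\star$. Furthermore, $W_t\to W^\star$ for every nonzero $W_0\succeq0$.*

Theorem 4.4 of Anonymous (2026) obtains the local conclusions under the further hypothesis $\mathfrak e\le1$, where

$$\mathfrak e=\frac{\kappa}{2}\left(\frac{\gamma'}{\gamma}+\frac{\theta'\,\eta\lambda_1}{1-\eta\theta\lambda_1}\right)\quad\text{at }\kappa=\kappa^\star.$$

Remark A.1 shows that $\eta\lambda_1\le1/2$ already forces $\mathfrak e<1$.

## 4 CONCLUSION

The batch-ZO balance rests on two identities. Eq. (5) gives existence, uniqueness, and the trace bound. Eq. (8) gives instability of the origin and, together with order preservation, global attraction.

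As in the original theorems, the balance is a statement about the closed covariance dynamics. We do not bound the error of the closure, and we do not treat attraction for $\eta\lambda_1>1/2$ or per-sample clipping.

## A PROOFS

### A.1 The balance: Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** Put $h=2\kappa\phi(\kappa)$ and $m=\int_{-\kappa}^{\kappa}z^2\phi(z)\,dz$. Integration by parts gives $m=p-h$ and $\mu_4=\mathbb E[\zeta\cdot\zeta c^2]=\mu_2+2m$. Hence $\theta=m/p=1-h/p$. Substituting $\zeta=\kappa s$ below the threshold and $\zeta=\kappa+s$ above it,

$$p=2\kappa\int_0^1\phi(\kappa s)\,ds=hB,\qquad p-\mu_2=\mathbb E[c(\zeta-c)]=2\kappa\int_0^\infty s\,\phi(\kappa+s)\,ds=hA.$$

This proves (5). The remaining claims follow from $A'<0<B'$, $A(0)=B(0)=1$, $A>0$, and $B(\infty)=\infty$. □

**Proof of Theorem 3.2.** Rewrite (2) as

$$\mathcal L_\kappa(W)-W=\eta p\,\big[\eta\gamma\,T(W)I+2\eta\theta\,HWH-HW-WH\big]. \tag{10}$$

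*Stationary covariances.* Let $W\succeq0$ be nonzero and set $\kappa=\kappa(W)$. By (10), $W$ is stationary if and only if, for all $j,k$,

$$(\lambda_j+\lambda_k-2\eta\theta\lambda_j\lambda_k)\,W_{jk}=\eta\gamma\,(C/\kappa)^2\,\mathbf 1\{j=k\}.$$

The case $j=k=1$ forces $\eta\theta\lambda_1<1$. All coefficients on the left are then positive, so $W$ is the matrix in (6) evaluated at $\kappa$. For any $\kappa$ with $\eta\theta\lambda_1<1$, that matrix is positive definite and has amplitude $\tfrac12\eta\tau(\kappa)(C/\kappa)^2$. It therefore satisfies $\kappa(W)=\kappa$ exactly when $\eta\tau(\kappa)=2$. So nonzero stationary covariances correspond one-to-one to roots of this equation in $(0,\infty)$.

By Lemma 3.1, $\eta\tau$ is a continuous map into $(0,\infty]$, strictly increasing where finite, with limits $0$ at $\kappa=0$ and $S(\eta)$ at $\kappa=\infty$. There is thus exactly one root if $S(\eta)>2$, and none otherwise. This proves the first assertion and (i).

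*Trace bound.* By (3), $(1-\eta\theta\lambda_1)\tau\le\gamma\operatorname{Tr}(H)\le\tau=2/\eta$ at $\kappa^\star$. Since $\theta<\gamma$,

$$0\le1-\frac{\gamma\operatorname{Tr}(H)}{\tau}\le\eta\theta\lambda_1\le\eta\gamma\lambda_1\le\frac{2\lambda_1}{\operatorname{Tr}(H)}.$$

*Instability.* Completing the square in (2) gives

$$\mathcal L_\kappa(W)=(I-\eta pH)W(I-\eta pH)+\eta^2\mu_2\big(T(W)I-HWH\big)+\eta^2\operatorname{Var}(c\zeta)\,HWH .$$

For $W\succeq0$, the matrices $T(W)I-HWH$ and $HWH$ are positive semidefinite and sum to $T(W)I$. So $\mathcal L_\kappa$ sends every nonzero $W\succeq0$ to a positive definite matrix. Being linear, it also preserves the order $\preceq$.

At $W=W^\star$, the bracket in (10) vanishes for $\kappa=\kappa^\star$. Subtracting this vanishing bracket gives (8). As $p$, $\gamma$ and $\theta$ are increasing, there is an $\varepsilon>0$ such that $\mathcal L_\kappa(W^\star)\succeq(1+\varepsilon)W^\star$ for all $\kappa\in[2\kappa^\star,\infty]$.

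Now let $W_0\succeq0$ be nonzero, and let $W_{t+1}=\mathcal L_{\kappa_t}(W_t)$ with every $\kappa_t$ in that interval. Then $W_1\succeq aW^\star$ for some $a>0$, and by induction

$$W_{t+1}\succeq a(1+\varepsilon)^tW^\star .$$

Taking $\kappa_t=\infty$ proves mean-square instability. A nonzero orbit of $\mathcal F$ confined to $T\le T^\star/4$ would have $\kappa(W_t)\ge2\kappa^\star$ for all $t$ and so would be unbounded, a contradiction. □

### A.2 Attraction: Theorem 3.3

**Proof of Theorem 3.3.** Keep $h$ and $m=h(B-1)$ from the proof of Lemma 3.1, and put $x_j=\eta\lambda_j\le1/2$. Entrywise,

$$\mathcal F(W)_{jk}=a_{jk}W_{jk}+\eta^2\mu_2T\,\mathbf 1\{j=k\},\qquad a_{jk}=1-p(x_j+x_k)+2m\,x_jx_k .$$

Since $0<m<p<1$, each $a_{jk}$ lies in $(0,1)$. The coefficients depend on $W$ only through $T=\sum_j\lambda_j^2W_{jj}$. The diagonal $w=(W_{jj})_j$ therefore evolves on its own, by a smooth map $f$ of $(0,\infty)^d$ into itself.

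*The map $f$ preserves the coordinatewise order.* From $\kappa=C/\sqrt T$ and $\mu_2T=\mathbb E\min\{T\zeta^2,C^2\}$,

$$\frac{dp}{dT}=-\frac{h}{2T},\qquad \frac{dm}{dT}=-\frac{\kappa^2h}{2T},\qquad \frac{d(\mu_2T)}{dT}=m .$$

Writing $\sigma_j=\lambda_j^2w_j/T\in(0,1]$, we obtain

$$\frac{\partial f_j}{\partial w_k}=a_{jj}\mathbf 1\{j=k\}+b_j\lambda_k^2,\qquad b_j=\eta^2h\Big[B-1+\sigma_j\big(x_j^{-1}-\kappa^2\big)\Big]. \tag{11}$$

The bracket is affine in $\sigma_j$. It equals $B-1>0$ at $\sigma_j=0$, and it is at least $B+1-\kappa^2$ at $\sigma_j=1$. With $v=\kappa^2/3$, Jensen's inequality gives $B\ge e^v>1+v+v^2/2$, so

$$B+1-\kappa^2>\tfrac12(v-2)^2\ge0 .$$

Thus $b_j>0$, and every partial derivative of $f$ is positive.

*Local attraction.* For $r>0$ we have $\mathcal F(rW^\star)=r\,\mathcal L_{\kappa^\star/\sqrt r}(W^\star)$. Differentiating at $r=1$ and using (8),

$$D\mathcal F(W^\star)[W^\star]=W^\star-\tfrac12\eta^2p\,\kappa^\star\big[\gamma'T^\star I+2\theta'HW^\star H\big]\prec W^\star. \tag{12}$$

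Let $w^\star$ be the diagonal of $W^\star$. By (12), the entrywise positive matrix $J=Df(w^\star)$ satisfies $Jw^\star<w^\star$ in every coordinate. Because $W^\star$ is diagonal, $D\mathcal F(W^\star)$ acts by $J$ on the diagonal and multiplies each off-diagonal entry by $a_{jk}$. It is therefore a strict contraction in the norm

$$\|\Delta\|_\star=\max_{j,k}\frac{|\Delta_{jk}|}{\sqrt{w_j^\star w_k^\star}} .$$

Hence its spectral radius is less than one, and $\|\mathcal F(W)-W^\star\|_\star\le q\|W-W^\star\|_\star$ near $W^\star$ for some $q<1$. Equivalence of norms gives (9).

*Global attraction.* If $W_0\succeq0$ is nonzero, then $W_1\succ0$. Its diagonal therefore lies between $rw^\star$ and $Rw^\star$ for some $0<r<1<R$. By (8), $f(rw^\star)\ge rw^\star$ and $f(Rw^\star)\le Rw^\star$. Order preservation makes the orbit of $rw^\star$ increase and stay below $w^\star$, and the orbit of $Rw^\star$ decrease and stay above it. Both converge to positive fixed points of $f$, which equal $w^\star$ by Theorem 3.2.

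The diagonal of $W_t$ is trapped between these two orbits, so it converges to $w^\star$. The off-diagonal multipliers then converge to $a_{jk}(\kappa^\star)\in(0,1)$, and the off-diagonal entries tend to zero. □

**Remark A.1 (The elasticity hypothesis is redundant).** By (11), the $(1,1)$ entry of the left side of (12) is $a_{11}w_1^\star+b_1T^\star$. Stationarity gives $w_1^\star=a_{11}w_1^\star+\eta^2\mu_2T^\star$, and (6) gives $2\lambda_1^2w_1^\star=\gamma T^\star x_1/(1-\theta x_1)$. Substituting both into (12) yields $b_1=\eta^2\mu_2(1-\mathfrak e)$. Since $b_1>0$ when $\eta\lambda_1\le1/2$, that condition implies $\mathfrak e<1$.
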